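# The integrality gap of lift-and-project hierarchies for scheduling identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurpisz, Mastrolilli, Mathieu, Mömke, Verdugo and Wiese showed that the configuration LP for scheduling $n$ jobs on identical machines keeps an integrality gap of $1024/1023$ after $\Omega(n)$ rounds of the Sherali–Adams and Lovász–Schrijver hierarchies. Verdugo, Verschae and Wiese extended this to the Lasserre hierarchy. We raise the bound to $17/16$ for all these hierarchies, even for the stronger LP whose configurations are sets of jobs. We also characterize the best possible bound. There are absolute constants $r_0$ and $c>0$ and a rational number $\gamma$ such that, for large $n$ and $r_0\le r\le cn$, the worst-case gap after $r$ rounds is exactly $\gamma$, for each of the hierarchies and both LPs. We prove $17/16\le\gamma\le 11/10$. The numerical value of $\gamma$ remains open.

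**Keywords** Identical machine scheduling · Configuration LP · Lasserre · Sherali–Adams · Lovász–Schrijver

**Mathematics Subject Classification** 68W25 · 90C05 · 90C22

## 1 Introduction

### Scheduling

An instance $I$ of $P||C_{\max}$ consists of a set $M$ of $m$ identical machines and a set $J$ of $n$ jobs with sizes $p_j\ge0$, not all zero. Each job must be assigned to one machine. The *makespan* is the largest total size received by a machine, and $\mathrm{OPT}(I)$ is its minimum. The problem has a polynomial-time approximation scheme [7]. We ask how close its standard convex relaxations come to this guarantee.

**Configuration LP** Fix an estimate $T$ of the makespan. A *configuration* is a multiset $C$ of at most $n$ job sizes with total $p(C)\le T$. Let $m(p,C)$ be the multiplicity of $p$ in $C$, and let $n_p$ be the number of jobs of size $p$. The program $\mathrm{clp}(T)$ is

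$$\sum_C y_{iC}=1\quad(i\in M),\qquad \sum_{i,C}m(p,C)\,y_{iC}=n_p\quad(p\text{ a job size}),\qquad y\ge0 .$$

A stronger program, $\mathrm{slp}(T)$, uses the sets $S\subseteq J$ with $p(S)\le T$ as configurations:

$$\sum_S z_{iS}=1\quad(i\in M),\qquad \sum_i\sum_{S\ni j}z_{iS}=1\quad(j\in J),\qquad z\ge0 .$$

**Integrality gap** The gap of a relaxation on $I$ is $\mathrm{OPT}(I)/T^*$, where $T^*$ is the least $T$ for which the relaxation is feasible.

### Linear and semidefinite hierarchies

**Hierarchies** We consider the Lovász–Schrijver hierarchy LS and its semidefinite version $\mathrm{LS}_+$ [11], the Sherali–Adams hierarchy SA [14], and the Lasserre, or Sum-of-Squares, hierarchy Las [9]. For a polytope $P$ in the unit cube, the projections of their $r$th levels satisfy (see Laurent [10])

$$\mathrm{Las}^r(P)\subseteq \mathrm{SA}^r(P)\subseteq \mathrm{LS}^r(P),\qquad \mathrm{Las}^r(P)\subseteq \mathrm{LS}_+^r(P)\subseteq \mathrm{LS}^r(P).$$

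It therefore suffices to prove lower bounds for Las and upper bounds for LS.

**Positive results** Kurpisz et al. [8] observed that $m$ rounds of LS close the gap of clp. Verdugo, Verschae and Wiese [15] obtained gap $1+\varepsilon$ with $O_\varepsilon(1)$ rounds of SA, after adding symmetry-breaking inequalities to the assignment LP.

**Negative results** The main theorem of [8] gives a gap of $1024/1023$ for clp after $\Omega(n)$ rounds of SA or $\mathrm{LS}_+$. That paper asks what happens for Las, and what happens for slp. The first question was answered in [15], with the same instances and the same constant. To our knowledge this is the best bound known for the lifted programs.

Larger gaps are known without lifting. Encz, Mastrolilli and Vercesi [4] modify the instance of [8] to reach $1.01373$, in the restricted assignment setting. Bin packing instances without the integer round-up property also give gaps. Caprara et al. [3] found such instances with capacity around one hundred. Ripatti and Kartak [12] reached capacity 16, which gives $17/16$ for clp itself, and showed by computer that no smaller integer capacity is possible.

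### Our results

Let $kI$ be the instance with $k$ copies of every job and every machine of $I$. Define

$$\gamma=\sup_I\ \frac{\limsup_{k\to\infty}\mathrm{OPT}(kI)}{\min_{k\ge1}\mathrm{OPT}(kI)} .$$

The sequence $\mathrm{OPT}(kI)$ takes finitely many values, since its terms are sums of job sizes and are at most $\mathrm{OPT}(I)$. The average load and the largest size do not depend on $k$. Each is a lower bound on $\mathrm{OPT}(kI)$, and their sum is an upper bound by list scheduling. Hence $\gamma\le2$.

**Theorem 1** *There are absolute constants $c>0$, $r_0$ and $n_0$ such that the following holds for each of* LS, $\mathrm{LS}_+$, SA *and* Las, *applied to either* clp *or* slp.

(i) *For every $n\ge n_0$, some instance with $n$ jobs and sizes in $\{0,2,3,7,8,10\}$ has gap at least $17/16$ after $\lfloor cn\rfloor$ rounds.*

(ii) *For every $n\ge n_0$, some instance with $n$ jobs has gap at least $\gamma$ after $\lfloor cn\rfloor$ rounds.*

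(iii) *Every instance has gap at most $\gamma$ after $r_0$ rounds.*

(iv) *The number $\gamma$ is rational, and $17/16\le\gamma\le11/10$.*

Part (i) raises the error in [8, 15] from less than $0.1\%$ to $6.25\%$, and it covers the program slp left open in [8]. By (ii) and (iii), linearly many rounds of the strongest hierarchy on the stronger LP have the same worst-case gap as constantly many rounds of the weakest hierarchy on the weaker LP. A different kind of equivalence between linear hierarchies, for polytopes with highly transitive symmetry, is due to Faenza et al. [5]. We do not compute $c$ or $r_0$. As in [8], jobs of size zero serve only to reach exactly $n$ jobs.

Section 2 turns any divisibility obstruction in the sequence $\mathrm{OPT}(kI)$ into a Lasserre lower bound. Section 3 shows that the supremum defining $\gamma$ is attained. Section 4 gives the matching rounding procedure, and Sect. 5 bounds $\gamma$ from above.

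### The hard instances

Let $I_0$ have two machines and six jobs, of sizes $10,8,7,3,2,2$. To our knowledge this is the capacity-16 example of Ripatti and Kartak [12], and we claim no credit for it. Since it has only two machines, two rounds of LS close its gap. We use its odd multiples.

**Lemma 1** *$\mathrm{OPT}(kI_0)$ equals $16$ for even $k$ and $17$ for odd $k$. In particular, $\gamma\ge17/16$.*

*Proof* The average load is 16. The configurations $\{10,3,3\}$, $\{10,2,2,2\}$, $\{8,8\}$, $\{7,7,2\}$ schedule $2I_0$ with makespan 16. The configurations $\{10,3,2,2\}$, $\{8,7\}$ schedule $I_0$ with makespan 17.

Suppose that $kI_0$ has a schedule of makespan 16. Then every load is exactly 16. The jobs of size 10 occupy $k$ machines, and these receive no job of size 7 or 8. The other $k$ machines must each receive exactly two of the $2k$ jobs of size 7 or 8. The pair $\{8,7\}$ cannot be completed to load 16. So the $k$ jobs of size 8 are paired with each other, and $k$ is even. ∎

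## 2 Integrality gap for Las (Theorem 1(i))

Let $P\subseteq[0,1]^E$ be given by linear equations and nonnegativity constraints. We work with polynomials modulo the relations $y_e^2=y_e$.

**Definition 1** A solution of $\mathrm{Las}^r(P)$ is a linear functional $\tilde{\mathbb E}$ on the real polynomials of degree at most $2r+2$ such that

1. $\tilde{\mathbb E}(1)=1$;
2. $\tilde{\mathbb E}(f^2)\ge0$ whenever $\deg f\le r+1$;
3. $\tilde{\mathbb E}(wf)=0$ whenever $w=0$ is an equation of $P$ and $\deg f\le 2r+1$.

The usual conditions for $0\le y_e\le1$ follow, because $y_ef^2$ and $(1-y_e)f^2$ are squares.

**Lemma 2** *Let $I$ be an instance and $q\ge2$ an integer with $\mathrm{OPT}(qI)\le T$. There is $c'=c'(I,q)>0$ with the following property. For every large $n$ there is $k\equiv1\pmod q$ such that $kI$ has at most $n$ jobs and, after padding it to $n$ jobs with jobs of size zero, $\mathrm{Las}^r(\mathrm{slp}(T))$ and $\mathrm{Las}^r(\mathrm{clp}(T))$ are feasible for all $r\le c'n$.*

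*Proof of Theorem 1(i)* Apply Lemma 2 with $I=I_0$, $q=2$ and $T=16$. The optimum is 17 by Lemma 1. ∎

We prove Lemma 2 by a reduction from the Tseitin equations modulo $q$. These equations and their connection with counting principles are from Buss et al. [2]. The functional in Lemma 3 is the construction of Grigoriev [6] and Schoenebeck [13], written over $\mathbb Z_q$.

There is $\eta>0$ such that, for every large $N$, some 4-regular graph on $N$ vertices has at least $\eta|X|$ edges leaving every vertex set $X$ with $|X|\le N/2$ [1]. Orient such a graph arbitrarily, call it $(V,A)$, and fix a root $v_0$. Given $\xi\in\mathbb Z_q^A$, call a vertex $v$ *balanced* if

$$\sum_{a\text{ enters }v}\xi_a-\sum_{a\text{ leaves }v}\xi_a+[v=v_0]\equiv0\pmod q .$$

Put $\omega=e^{2\pi\mathrm i/q}$ and $\chi_\alpha(\xi)=\omega^{\alpha\cdot\xi}$ for $\alpha\in\mathbb Z_q^A$. The *degree* of a function $F=\sum_\alpha c_\alpha\chi_\alpha$ is the largest $|\operatorname{supp}\alpha|$ with $c_\alpha\neq0$. Degree is subadditive under products, and a function of $d$ coordinates has degree at most $d$. Let $\Delta=\lfloor\eta N/8\rfloor$, and take $N$ large enough that $\Delta\ge8$.

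**Lemma 3** *There is a linear functional $L$ on the functions $\mathbb Z_q^A\to\mathbb C$ such that:*

(a) *$L(1)=1$, and $L$ is real on real functions;*

(b) *$L(|F|^2)\ge0$ if $\deg F\le\Delta/2$;*

(c) *$L(F)=0$ if $\deg F\le\Delta-8$ and there are vertices $u,v$ such that $F$ vanishes whenever both are balanced.*

*Proof* For $g\in\mathbb Z_q^V$, let $dg$ have value $g(v)-g(u)$ on the arc $(u,v)$. Call the vectors $dg$ *coboundaries*.

Suppose that $\alpha=dg$ has support of size at most $\Delta$. Every arc between two level sets of $g$ lies in this support. By expansion, the level sets of size at most $N/2$ contain at most $2\Delta/\eta\le N/4$ vertices in total. The other vertices form a single level set. Subtracting a constant from $g$ therefore gives $g_\alpha$ with $dg_\alpha=\alpha$ and $|\operatorname{supp}g_\alpha|\le N/4$. This function is unique, since the graph is connected.

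If $\alpha$, $\beta$ and $\alpha+\beta$ are coboundaries with supports of size at most $\Delta$, then

$$g_{\alpha+\beta}=g_\alpha+g_\beta. \tag{1}$$

Indeed, the difference of the two sides is constant, and it vanishes on at least $N/4$ vertices.

Set $L(\chi_\alpha)=\omega^{-g_\alpha(v_0)}$ if $\alpha$ is a coboundary with support of size at most $\Delta$, and $L(\chi_\alpha)=0$ otherwise. Then $L(1)=1$ and $L(\chi_{-\alpha})=\overline{L(\chi_\alpha)}$, which gives (a).

For (b), partition the vectors $\alpha$ occurring in $F$ into classes modulo coboundaries. Choose a member $\alpha_Q$ of each class $Q$. By (1),

$$L(|F|^2)=\sum_Q\Big|\sum_{\alpha\in Q}c_\alpha L(\chi_{\alpha-\alpha_Q})\Big|^2\ge0 .$$

For (c), let $1_v$ be the unit vector of $v$. The indicator that $v$ is balanced is

$$b_v=\frac1q\sum_{j=0}^{q-1}\omega^{j[v=v_0]}\chi_{j\,d1_v},$$

and it has degree at most 4. We have $g_{j\,d1_v}=j1_v$, and $\alpha$ is a coboundary exactly when $\alpha+j\,d1_v$ is. So (1) gives $L(b_vF)=L(F)$ whenever $\deg F\le\Delta-4$. Under the hypothesis of (c), it follows that $L(F)=L(b_ub_vF)=0$. ∎

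*Proof of Lemma 2* Take the largest $N$ for which $(2qN+1)I$ has at most $n$ jobs, and set $k=2qN+1$. Place $q$ numbered copies of $I$, including their machines, on each of the $2N$ arcs. The root *owns* the last copy and the padding jobs.

Given $\xi$, read $\xi_a$ as an integer in $\{0,\dots,q-1\}$. The head of $a$ owns the first $\xi_a$ copies on $a$, and the tail owns the others. A balanced vertex owns a multiple of $q$ copies, so it can schedule its jobs on its own machines with makespan at most $T$. Fix such a schedule, depending only on the four coordinates of $\xi$ at that vertex.

Let $Z_{iS}(\xi)=1$ if the owner of machine $i$ is balanced and its schedule gives $i$ exactly the set $S$. Let $Z_{iS}(\xi)=0$ otherwise. Each machine and each job has at most two possible owners. In particular, $Z_{iS}$ depends on at most 8 coordinates. For $r$ with $8(2r+2)\le\Delta-8$, define

$$\tilde{\mathbb E}(f)=L(f(Z)).$$

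This respects the relations $z_{iS}^2=z_{iS}$. Conditions 1 and 2 of Definition 1 follow from Lemma 3(a) and (b).

We have $\sum_SZ_{iS}=1$ whenever the owner of $i$ is balanced. Only the owner of a job $j$ can schedule it, so $\sum_i\sum_{S\ni j}Z_{iS}=1$ whenever that owner is balanced. Thus each equation of slp holds whenever the possible owners of its machine or job are balanced. Lemma 3(c) now gives condition 3.

For clp, let $Y_{iC}$ be the sum of $Z_{iS}$ over the sets $S$ whose multiset of sizes is $C$. These functions are also $0/1$-valued and have degree at most 8. Under this substitution each equation of clp is a sum of equations of slp, so $f\mapsto L(f(Y))$ is a solution.

Since $\Delta=\Omega(n)$, the lemma follows. ∎

## 3 Instances with gap $\gamma$ (Theorem 1(ii))

When an instance is replicated many times, some configurations are available in abundance, and a schedule can afford to break up a few of them. We model this by allowing negative multiplicities. This is the standard localization of an affine monoid.

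**Definition 2** A *system* consists of a finite set $\Theta$ of types with sizes $p_t\ge0$ and a finite family $\mathcal B\subseteq\mathbb N^\Theta$ of *base configurations*. Each base configuration has load at most 1, and every type occurs in one of them.

We work in $\mathbb Z^\Theta\oplus\mathbb Z\tau$, where the symbol $\tau$ stands for a machine. An instance with job counts $b$ and $m$ machines is the vector $b-m\tau$. A *target* is an integer vector in the real span of $\{C-\tau:C\in\mathcal B\}$. For $\theta\ge1$, let $K_\theta$ consist of all nonnegative integer combinations of the vectors

$$C-\tau\quad(C\in\mathbb N^\Theta,\ p(C)\le\theta),\qquad\qquad \tau-C\quad(C\in\mathcal B).$$

**Lemma 4**

(a) *For every target $v\notin K_1$ there are an instance $I$ and an integer $q\ge2$ such that $\mathrm{OPT}(qI)\le1$, and $\mathrm{OPT}(kI)>\theta$ whenever $v\notin K_\theta$ and $k\equiv1\pmod q$.*

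(b) *For $\theta\ge1$, we have $\gamma\le\theta$ if and only if every target of every system lies in $K_\theta$.*

*Proof* (a) Write $v=\sum_{C\in\mathcal B}x_C(C-\tau)$ with $x$ rational. Adding integers to the $x_C$ does not affect membership in any $K_\theta$, so assume $x>0$. Then $v$ describes an instance $I$. If $q\ge2$ is a common denominator of the $x_C$, then $\mathrm{OPT}(qI)\le1$ and $-qv\in K_\theta$. A schedule of $(1+jq)I$ with makespan at most $\theta$ would give $(1+jq)v\in K_\theta$, and hence $v\in K_\theta$.

(b) If some target lies outside $K_\theta$, then (a) gives $\gamma>\theta$, because $\mathrm{OPT}(kI)$ takes finitely many values.

Conversely, suppose that all targets lie in $K_\theta$. Scale a given instance $I$ so that $\min_k\mathrm{OPT}(kI)=\mathrm{OPT}(qI)=1$. Let $\mathcal B$ be the set of configurations in an optimal schedule of $qI$, and let $v$ be the vector of $I$. Then $qv$ is a combination of all the vectors $C-\tau$, $C\in\mathcal B$, with positive integer coefficients. For $1\le k\le q$, the vector $kv$ is a target, so it lies in $K_\theta$. For large $j$, adding $jqv$ cancels every term $\tau-C$ in its representation. This gives $\mathrm{OPT}((k+jq)I)\le\theta$. ∎

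For fixed $\theta$, write $X\preceq Y$ if $X-Y\in K_\theta$. This preorder is compatible with addition. Write $X\equiv Y$ if $X\preceq Y\preceq X$. Thus $C\preceq\tau$ when $p(C)\le\theta$, and $C\equiv\tau$ when $C\in\mathcal B$. A *part* is a possibly empty sub-multiset of a base configuration.

**Lemma 5**

(a) *If $A$ is a part and $D$ is a multiset with $p(D)\le p(A)+\theta-1$, then $D\preceq A$.*

(b) *If $X\preceq Y$ and $kX\equiv kY$ for some integer $k\ge1$, then $X\equiv Y$.*

*Proof* If $A\subseteq C\in\mathcal B$, then $C-A+D$ has load at most $\theta$. So $C-A+D\preceq\tau\equiv C$, which gives (a). For (b), note that $Y-X=(k-1)(X-Y)+k(Y-X)\in K_\theta$. ∎

**Lemma 6** *The number $\gamma$ is rational. Moreover, there are an instance $I$ and an integer $q\ge2$ such that $\mathrm{OPT}(qI)\le1$ and $\mathrm{OPT}(kI)\ge\gamma$ for all $k\equiv1\pmod q$.*

*Proof* For a target $v$, let $\theta(v)$ be the least $\theta\ge1$ with $v\in K_\theta$. By Lemma 4, $\gamma$ is the supremum of $\theta(v)$ over all systems and targets. Put $\delta=1/20$. Since $\gamma\ge17/16$, only targets with $\theta(v)>1+\delta$ matter.

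We first reduce the number of types. Let $\pi$ be the linear map that fixes $\tau$, deletes the types of size at most $\delta$, and replaces all types with sizes in the same interval $(j\delta,(j+1)\delta]$, $j\ge1$, by one smallest such type. The remaining types and $\pi(\mathcal B)$ form a system with target $\pi(v)$.

Let $\theta\ge1+\delta$. Single types and the empty multiset are parts, so Lemma 5(a) gives $\pi(X)\equiv X$ for all $X$. Hence the monoid of the new system is contained in $K_\theta$, and if it contains $\pi(v)$ then $v\in K_\theta$. Therefore $\theta(\pi(v))\ge\theta(v)$.

We may thus assume that there are at most 19 types, with sizes in $[\delta,1]$. This leaves finitely many choices of $\mathcal B$. For each, there are finitely many targets modulo the lattice generated by $\{C-\tau:C\in\mathcal B\}$. Fix $\mathcal B$ and $v$, and let $p$ range over the rational polytope

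$$\{p\in[\delta,1]^\Theta:\ p(C)\le1\text{ for all }C\in\mathcal B\}.$$

Since $\theta(v)\le2$, we have

$$\theta(v)=\min_{\mathcal D}\ \max\big(\{1\}\cup\{p(D):D\in\mathcal D\}\big).$$

Here $\mathcal D$ ranges over the families of multisets with at most 40 elements each for which $v$, modulo that lattice, is a nonnegative integer combination of $\{D-\tau:D\in\mathcal D\}$. These families are finite in number and do not depend on $p$. So $\theta(v)$ is a continuous piecewise linear function of $p$ with rational coefficients, and it attains its maximum at a rational point.

Consequently $\gamma=\theta(v)$ for some target of a system with rational sizes, and $\gamma$ is rational. Lemma 4(a) provides $I$ and $q$. ∎

*Proof of Theorem 1(ii)* Apply Lemma 2, with $T=1$, to the fixed instance of Lemma 6. ∎

## 4 Rounding a solution of LS (Theorem 1(iii))

**Definition 3** Set $\mathrm{LS}^0(P)=P$. A point $y$ lies in $\mathrm{LS}^r(P)$ if there is a symmetric matrix with columns $Y_0$ and $Y_e$, $e\in E$, such that

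1. its diagonal and $Y_0$ both equal $(1,y)$;
2. all $Y_e$ and $Y_0-Y_e$ lie in the cone generated by $\{1\}\times\mathrm{LS}^{r-1}(P)$.

If $y_e>0$, then $Y_e/y_e=(1,y')$, where $y'\in\mathrm{LS}^{r-1}(P)$, $y'_e=1$ and $\operatorname{supp}y'\subseteq\operatorname{supp}y$. Passing from $y$ to $y'$ is called *conditioning* on $e$.

We use conditioning to build up a stock of every configuration that is still in use. The next lemma shows that a bounded stock suffices.

**Lemma 7** *There is an absolute integer constant $R\ge1$ with the following property. Consider a system with at most $240$ types, all of size greater than $1/16$. Every target $v=\sum_{C\in\mathcal B}x_C(C-\tau)$ with $x\ge0$ can be written as*

$$v=\sum_{C\in\mathcal B}u_C(C-\tau)+\sum_{l=1}^{s}(D_l-\tau),$$

*with integers $u_C\ge-R$, with $s\le R$, and with multisets $D_l$ of load at most $\gamma$.*

*Proof* The vector $v'=v-\sum_C\lfloor x_C\rfloor(C-\tau)$ is a target, so $v'\in K_\gamma$ by Lemma 4(b). A multiset of load at most $\gamma\le2$ has fewer than 32 elements. Hence there are finitely many possibilities for the triple formed by $\mathcal B$, the family of multisets of load at most $\gamma$, and $v'$. For each triple, fix one representation of $v'$ in $K_\gamma$. Let $R$ bound the number of terms in all these representations. ∎

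*Proof of Theorem 1(iii)* The argument is the same for both LPs, and we write $y_{iC}$ for their variables. Scale so that $T=1$. Following Hochbaum and Shmoys [7], we group the large jobs by size and add the small ones greedily at the end.

Call a job *large* if its size exceeds $1/16$. If the LP is feasible, all sizes are at most 1. Divide the large jobs into 240 *groups* according to the intervals $(t/256,(t+1)/256]$, $16\le t\le255$. The *shape* of a configuration is the vector counting its jobs in each group. It belongs to the finite set $\mathcal S$ of vectors in $\mathbb N^{240}$ with sum at most 15. Put

$$r_0=(240\cdot32+|\mathcal S|)R,$$

and suppose that level $r_0$ of LS is feasible. We construct a schedule of makespan at most $\gamma$.

*Conditioning.* Initially all machines are unmarked. When we condition on a pair $(i,C)$, we mark machine $i$. From then on $y_{iC}=1$. There are two phases, and a step is skipped if it has no eligible pair.

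1. For each group, repeat $32R$ times. Consider the pairs $(i,C)$ in the support such that $i$ is unmarked and $C$ contains a job of the group. Condition on one that contains the smallest such job.
2. For each $\sigma\in\mathcal S$, repeat $R$ times. Condition on a pair $(i,C)$ in the support such that $i$ is unmarked and $C$ has shape $\sigma$.

There are at most $r_0$ steps, so we end with a feasible LP solution $y$.

Let $\mathcal B$ be the set of shapes in the support of $y$ on unmarked machines. Call a group *active* if it occurs in one of these shapes. For an active group $t$, let $\bar p_t$ be the smallest size from $t$ that occurs in the support on an unmarked machine. The support and the set of unmarked machines only shrink during the process. The two phases therefore guarantee:

(α) every active group $t$ contains at least $32R$ jobs of size at most $\bar p_t$;

(β) every $\sigma\in\mathcal B$ is the shape of at least $R$ marked machines.

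*Choosing the shapes.* The active groups, the sizes $\bar p$ and the family $\mathcal B$ form a system. Let $b$ count the jobs in each group, and let $\sigma_i$ be the shape of a marked machine $i$. The LP equations give

$$(b-m\tau)-\sum_{i\text{ marked}}(\sigma_i-\tau)=\sum_{i\text{ unmarked}}\sum_C y_{iC}\,(\mathrm{shape}(C)-\tau).$$

The left side is integral, so this vector is a target with nonnegative coefficients. Apply Lemma 7 to it and add back the marked machines. By (β), no coefficient remains negative.

We have now written $b$ as a sum of exactly $m$ vectors, one for each machine. At most $R$ of them are the exceptional vectors $D_l$, which use only active groups and satisfy $\bar p(D_l)\le\gamma$. Each of the others is the shape of a configuration of load at most 1.

*Assigning the jobs.* Fill the exceptional machines first, using the smallest jobs of each group. They need fewer than $32R$ jobs in total, so by (α) their loads are at most $\gamma$.

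Distribute the remaining large jobs arbitrarily according to the other shapes. Each of these machines has at most 15 large jobs, so its load is at most $1+15/256<17/16$.

Finally, place the small jobs one at a time on a least loaded machine. The LP implies $\sum_jp_j\le m$, so that machine has load at most 1 before the job is added and at most $17/16$ afterwards. Since $17/16\le\gamma$, the makespan is at most $\gamma$. ∎

## 5 An upper bound on $\gamma$ (Theorem 1(iv))

In view of Lemmas 1, 4 and 6, it remains to show that every target lies in $K_{11/10}$. Fix a system with $\mathcal B\ne\emptyset$ and multiply all sizes by 10. Base configurations now have load at most 10, every multiset $C$ of load at most 11 satisfies $C\preceq\tau$, and Lemma 5(a) applies when $p(D)\le p(A)+1$.

Let $G$ be the quotient of $\mathbb Z^\Theta\oplus\mathbb Z\tau$ by $\equiv$. It is a partially ordered abelian group, so its positive elements have infinite order. By Lemma 5(a), the classes of the parts form a chain

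$$0=g_0\prec g_1\prec\dots\prec g_\ell=\tau .$$

Taking complements within base configurations reverses the order, so $g_i+g_{\ell-i}=\tau$. Applying Lemma 5(a) to consecutive classes shows that

$$p(B)>p(A)+j-i\quad\text{for parts }A\in g_i,\ B\in g_j\text{ with }i<j. \tag{2}$$

In particular, $\ell\le9$.

A *split* is a triple $ijk$ with $1\le i\le j\le k$ such that some base configuration is the sum of three parts of classes $g_i,g_j,g_k$. Let $H$ be the abelian group with generators $a_0,\dots,a_\ell$ and relations

$$a_0=0,\qquad a_i+a_{\ell-i}=a_\ell\quad(0\le i\le\ell),\qquad a_i+a_j+a_k=a_\ell\quad(ijk\text{ a split}).$$

The assignment $a_i\mapsto g_i$ defines a homomorphism $\varphi:H\to G$.

**Lemma 8** *The map $\varphi$ vanishes on every element of finite order.*

The proof is given in Sect. 5.1.

*Proof of Theorem 1(iv)* Define $\psi:\mathbb Z^\Theta\oplus\mathbb Z\tau\to H$ by sending $\tau$ to $a_\ell$ and each type of class $g_i$ to $a_i$. Then $\varphi\psi$ is the quotient map onto $G$.

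We claim that $\psi(A)=a_k$ for every part $A\in g_k$, and argue by induction on $|A|$. The empty part is clear. Otherwise, write $A$ as the sum of a smaller part of class $g_i$ and one job of class $g_j$. The complement of $A$ has class $g_{\ell-k}$, so $a_i+a_j+a_{\ell-k}=a_\ell$. This is the relation of a split or, if an index is zero, follows from the other relations. Hence $\psi(A)=a_i+a_j=a_k$.

Thus $\psi(C-\tau)=0$ for all $C\in\mathcal B$. A positive multiple of any target $v$ is an integer combination of these vectors, so $\psi(v)$ has finite order. Lemma 8 gives $v\equiv0$, as required. ∎

### 5.1 Proof of Lemma 8

It suffices to show that $\varphi$ factors through a torsion-free group.

We first restrict the possible splits. Put $\lambda=5-\ell/2$. Applying (2) to a part and the empty part, and then to a part and its complement, gives

$$i<p(A)<i+\lambda\quad\text{for parts }A\in g_i\text{ with }0<i<\ell/2. \tag{3}$$

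Let $A\in g_i$ and $B\in g_j$ be the first two parts of a split $ijk$. Then $A+B\in g_{\ell-k}$, so $j<\ell-k$, and hence $i\le j<\ell/2$. Comparing $B$ with $A+B$ in (2) gives $p(A)>\ell-k-j$. Also, the three parts have total size greater than $i+j+k$. With (3), we obtain

$$\ell-\lambda<i+j+k\le9. \tag{4}$$

Finally, two different splits cannot be comparable coordinatewise, because the $g_i$ are strictly increasing.

**Case $\ell\le7$.** The group $H$ is generated by $a_\ell$ and the $a_i$ with $1\le i\le\ell/2$. A split with $k\ge\ell/2$ reads $a_i+a_j=a_{\ell-k}$. If $\ell$ is even, eliminate $a_\ell=2a_{\ell/2}$. If $\ell$ is odd, eliminate $a_\ell$ using a split with $k<\ell/2$. If there is no such split, $a_\ell$ generates a free summand and can be ignored.

For $\ell\le5$, the triples with $k\le2$ are pairwise comparable. So at most one relation remains, namely $a_2=2a_1$ or $2a_2=3a_1$, and $H$ is torsion-free.

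For $\ell=6$, the splits with $k\le2$ allowed by (4) are $122$ and $222$, and at most one occurs. For $\ell=7$, those with $k\le3$ are $123,222,133,223,233,333$. Their only incomparable pairs are $\{123,222\}$, $\{133,223\}$ and $\{133,222\}$, so at most two occur. In both cases the remaining relations on $a_1,a_2,a_3$ come from this list:

- (A) $a_3=2a_1$, $\ a_3=a_1+a_2$, $\ a_3=2a_2$, $\ a_3=2a_2-a_1$;
- (B) at most one of $\ 2a_3=3a_2-a_1$, $\ 2a_3=a_1+2a_2$, $\ 2a_3=3a_2$;
- (C) $a_2=2a_1$.

Each relation has coprime coefficients, so rank at most one causes no torsion. The rank is at most two, since $g_1$ has infinite order. If it is two, choose two independent relations. When these two present a torsion-free group, they imply all the others, and $H$ is torsion-free.

Suppose that one of the two is of type (A), and use it to eliminate $a_3$. The other becomes $\mu a_1=\nu a_2$, where we may take $\mu>\nu\ge1$ because $0\prec g_1\prec g_2$. A common factor would require $\mu\ge4$. By the coefficients of $a_1$ in the list, $\mu\ge4$ happens only when $a_3=2a_1$ is combined with the first or third relation of (B). The results are $5a_1=3a_2$ and $4a_1=3a_2$, and both have coprime coefficients.

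Otherwise the two relations are of types (B) and (C). Eliminating $a_2$ leaves $2a_3=5a_1$, except when $\ell=6$ and $222$ is a split. In that case $\tau=2g_3=3g_2$ and $g_2=2g_1$. The class $g_3$ contains a part of size at most 5, and $g_2$ contains one of size at most $10/3$. By (2), $g_1$ contains one of size less than $7/3$. These sizes sum to less than 11, so $g_1+g_2+g_3\preceq\tau$. Twice the left side equals $2\tau$, so equality holds by Lemma 5(b). Thus $g_3=3g_1$, and the image of $\varphi$ is the infinite cyclic group generated by $g_1$.

**Case $\ell\in\{8,9\}$.** By (3), the parts in $g_1$ have size less than 2. Together with (2) and Lemma 5(a), this gives $g_1+g_{i-1}\preceq g_i$ for $i\ge2$. Put

$$d_i=a_i-a_{i-1}-a_1,\qquad\text{so that}\qquad \varphi(d_i)\succeq0 .$$

Before the relations of the splits are imposed, the group is free with basis $a_1,d_2,\dots,d_{\lceil\ell/2\rceil}$. Call $d_i$ *null* if $\varphi(d_i)=0$, and set all null variables to zero. The map $\varphi$ factors through the resulting quotient of $H$. We show that this quotient is torsion-free.

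Call a relation of $H$ *simple* if it equates positive combinations of two disjoint sets of the $d_i$, and on one side all coefficients are 1. If all variables on that side are null, then by positivity so are those on the other side. Hence a simple relation either becomes empty or can be solved for one variable. A single simple relation therefore causes no torsion.

A split $1jk$ has $1+j+k=\ell$, by (4) and $j<\ell-k$. It reads $d_{j+1}=0$, which is already imposed. So only splits with $i\ge2$ remain.

For $\ell=9$, (4) leaves

$$225:\ d_2=d_3+d_4,\qquad 234:\ d_2=d_4+d_5,\qquad 333:\ d_2+d_3=2d_4+d_5 .$$

If $d_2$ is null, the first two become empty when present, and the third is simple. If $d_2$ is not null and some of these splits occur, use one to eliminate $d_2$. If exactly two occur, what remains is one of the simple relations $d_3=d_5$, $\ d_3=d_4$, $\ 2d_3=d_4+d_5$. If all three occur, what remains is $d_3=d_4=d_5$. There is no torsion in any of these cases.

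For $\ell=8$, the split $225$ is impossible: by (3), two parts in $g_2$ have total size above 4, while a part in $g_3$ has size below 4. So (4) leaves

$$224:\ d_2=d_3+d_4,\qquad 233:\ d_2=2d_4,$$
$$234:\ a_1+d_2=d_4,\qquad 333:\ a_1+d_2+d_3=2d_4 .$$

Each of these alone is simple or can be solved for $a_1$. The only incomparable pairs are $\{224,233\}$, $\{224,333\}$ and $\{234,333\}$, so at most two splits occur. For the first pair, both relations become empty if $d_2$ is null, and otherwise eliminating $d_2$ leaves $d_3=d_4$. For the other two pairs, eliminating $a_1$ leaves $d_2=d_3+d_4$ and $d_3=d_4$, respectively. Each remaining relation is simple, which completes the proof. ∎

## 6 Discussion

**The value of $\gamma$** We have not determined where $\gamma$ lies in $[17/16,\,11/10]$. The proof of Lemma 6 reduces this to a finite but very large computation. The search in [12] suggests that $\gamma=17/16$. It does not prove this, because it covers only integer instances of capacity at most 15.

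**The first rounds** Theorem 1(iii) says nothing about fewer than $r_0$ rounds. In particular, we do not know whether the gap of clp or slp itself is strictly larger than $\gamma$.

**Other relaxations** By [15], symmetry-breaking inequalities allow a constant number of rounds to reach gap $1+\varepsilon$. The proof of Lemma 2 uses only that each variable depends on boundedly many local schedules, and that each constraint is a sum of equations checked by boundedly many vertices. It would be interesting to know the weakest additional constraints that bring the gap below $\gamma$.
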